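# Convergence of Winner-Take-All automata networks without symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu, Jin, Leung, Leung and Wong proved that a sequential Winner-Take-All (WTA) automata network converges if its weights are symmetric and its self-feedback coefficients are nonnegative. In this paper the symmetry assumption is removed. For $m$ columns of $n$ neurons, we show that the network converges whenever every self-feedback coefficient is at least $2\kappa(n,m)$ times the spectral norm of the antisymmetric part of the weights. The constant is explicit, and $\kappa(n,m)=\frac2\pi\ln m+O(1)$ uniformly in $n$. It is exactly optimal for every $n\ge2$ and every even $m$: any smaller constant admits a network with no stable state. For odd $m\ge3$ it is optimal to within $\pi/m$. We also give a corresponding condition for the parallel and block modes, an iteration bound, and an extension of the sequential result to continuously differentiable activation potentials with a slightly larger constant. The results are applied to Hopfield networks and to approximate potentials of games.

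*Keywords:* Automata network; Winner-Take-All; Asymmetric weights; Energy function; Hopfield network; Potential game

## 1. Introduction

A recurrent network used as an optimizer or a memory gives its answer by settling in a stable state. The standard way to guarantee this is to exhibit a decreasing energy function [3,5]. Xu et al. [14] did so for the WTA-type networks, whose neurons form $m$ columns of $n$ competitors each. Their main theorem [14, Theorem 1] states that the sequential network converges if the weight matrix $W$ is symmetric and certain self-feedback coefficients $C^{(k)}_{x,y}$ are nonnegative. Their Theorem 2 gives convergence in the parallel mode if $W$ is symmetric and nonnegative definite.

Exact symmetry is a severe requirement, since without self-feedback an arbitrarily small asymmetry can create a limit cycle. One therefore asks how much self-feedback compensates for a given asymmetry. The closest earlier answer known to us concerns binary Hopfield networks, which are the case $n=2$. Xu and Kwong [15] proved sequential convergence under the row-sum condition

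$$w_{ii}\ge\tfrac12\sum_j|w_{ij}-w_{ji}|\quad\text{for all }i. \tag{1}$$

Further sufficient conditions appear in [7,13]. The same question arises for games that are close to potential games [1,9], and the recent general estimates of Guo, Li and Zhang [4] and Rokade et al. [11] are again row sums. A row sum bounds the effect of the asymmetry on each step separately, so it ignores cancellation along a trajectory.

We instead bound the total effect of the asymmetry around a closed trajectory. This replaces the row sum by a logarithmic multiple of the spectral norm (Theorem 1), and for even $m$ it gives the best possible multiple (Theorem 2). For dense asymmetries the required self-feedback can fall from order $m$ to order $\sqrt m\ln m$. A localized form of the condition (Corollary 1) contains both [14, Theorem 1] and (1).

Several tools are borrowed. Bounding an enclosed area by Fourier coefficients goes back to Hurwitz's proof of the isoperimetric inequality, and Section 3.4 uses the integral of Douglas [2]. Our trigonometric majorant follows the Beurling–Selberg idea [12]. The passage from an inequality on cycles to a potential is Rockafellar's construction [10]. The extremal networks combine the moving bump of ring networks [16] with the Hilbert matrix, the classical source of a logarithm in triangular truncation [6]. For $n=2$ and even $m$, our constant coincides with the Schur multiplier norm of the matrix $(\operatorname{sgn}(i-j))$ computed by Mathias [8].

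Section 2 defines the networks and the constants. Section 3 develops the theory, Section 4 gives applications and comparisons, and Section 5 concludes.

## 2. The WTA-type networks with asymmetric weights

### 2.1. The networks and their operation modes

Let $n\ge2$ and $M=\{1,\dots,m\}$. Let $\Omega$ be the set of $0$–$1$ matrices $V=(v_{xi})_{n\times m}$ with exactly one $1$, the *winner*, in each column. We regard states as vectors in $\mathbb R^{nm}$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The spectral norm of a matrix is $\|\cdot\|$. If $d(V,V')$ is the number of columns in which two states differ, then $|V|^2=m$ and $|V'-V|^2=2d(V,V')$.

The activation potentials are $U(V)=(u_{xi}(V))=WV-T$, where $W$ is any real $nm\times nm$ matrix and $T\in\mathbb R^{nm}$.

**Definition 1.** An *operation mode* is a sequence of sets $B_0,B_1,\ldots\subseteq M$ in which every column occurs infinitely often. At time $t$ the columns in $B_t$ are updated simultaneously. A winner is kept if its potential is maximal in its column. Otherwise it is replaced by the first neuron of maximal potential. A state is *stable* if no update changes it. A pair of states is *admissible* if the columns in which they differ lie in a single set $B_t$.

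The sequential network $\mathcal N_1$ of [14] has $|B_t|=1$, and the parallel network $\mathcal N_3$ has $B_t=M$. The row networks $\mathcal N_2$ and $\mathcal N_4$ are obtained by transposition, so we do not treat them separately. Every change of state $V\to V'$ satisfies

$$\langle V'-V,\,U(V)\rangle>0. \tag{2}$$

If $\Delta=V'-V$ moves the winner of column $k$ from $x$ to $y$ and changes nothing else, then $\langle\Delta,W\Delta\rangle$ equals the self-feedback coefficient

$$C^{(k)}_{x,y}=w_{x,k;x,k}+w_{y,k;y,k}-w_{x,k;y,k}-w_{y,k;x,k}.$$

**Definition 2.** Put $S=\frac12(W+W^T)$ and $A=\frac12(W-W^T)$. Let $P$ be the orthogonal projection onto the vectors whose column sums vanish, and put $K=PAP$. The *asymmetry* of the network is $a(W)=\|K\|$. Clearly $a(W)\le\|A\|$.

### 2.2. Loops and the critical constant

**Definition 3.** Let

$$\sigma(n,m)=\frac{2}{nm}\sum_{\ell=1}^{nm-1}\Big|\cot\frac{\pi\ell}{nm}\Big|\sin^2\frac{\pi\ell}{n},\qquad 
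\sigma(\infty,m)=\frac4\pi\sum_{j\ge1}\frac{\min(2j,m)}{4j^2-1}.$$

Set $\kappa(n,m)=\sigma(n,m)$ if $m$ is even, and $\kappa(n,m)=\min\{\sigma(n,m+1),\sigma(\infty,m)\}$ if $m$ is odd.

A *loop* is a sequence $(V_t)_{t\in\mathbb Z}$ in $\Omega$ with some period $L$. It is *sequential* if $d(V_t,V_{t+1})=1$ for all $t$. Expand it as

$$V_t=\sum_\theta z_\theta e^{\mathrm i\theta t},\qquad z_\theta\in\mathbb C^{nm},\quad \theta\in\{2\pi\ell/L:0\le\ell<L\},$$

and write $\mu[\varphi]=\sum_{\theta\ne0}\varphi(\theta)|z_\theta|^2$. For a sequential loop and an integer $r\ge0$, Parseval's identity gives

$$\mu[1-\cos r\theta]=\frac1L\sum_{t=0}^{L-1}d(V_t,V_{t+r})\le\min(r,m),\qquad \mu[1]=m-|z_0|^2\le m-\frac mn. \tag{3}$$

The last inequality holds because each column of $z_0$ is a probability vector. The Fourier series

$$|\sin\theta|=\frac4\pi\sum_{j\ge1}\frac{1-\cos2j\theta}{4j^2-1} \tag{4}$$

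then shows that every sequential loop satisfies

$$\mu[|\sin\theta|]\le\sigma(\infty,m). \tag{5}$$

One loop plays a special role. Label the neurons by $\mathbb Z_{nm}$ so that the columns are the residue classes modulo $m$. Let $R_t$ be the state with winners $t+1,\dots,t+m$. We call $(R_t)$ the *rotating loop* and denote its functional by $\mu^*$. It is sequential, with period $L=nm$, and it has three properties.

**(R1)** The first relation of (3) is an equality for $0\le r\le(n-1)m$, and the second is an equality too. Indeed, for such $r$ the states $R_t$ and $R_{t+r}$ share $\max(m-r,0)$ winners, and all entries of $z_0$ equal $1/n$.

**(R2)** For $\theta=2\pi\ell/L\ne0$,

$$z_\theta(p)=\frac{e^{-\mathrm i\theta p}}L\sum_{s=1}^me^{\mathrm i\theta s},\qquad |z_\theta|^2=\frac{\sin^2(\pi\ell/n)}{L\sin^2(\pi\ell/L)}.$$

In particular, $z_\theta\neq0$ only if $e^{\mathrm im\theta}$ is an $n$th root of unity other than $1$.

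**(R3)** $\mu^*[|\sin\theta|]=\sigma(n,m)$. This follows from (R2) and $\sin\theta=2\sin\frac\theta2\cos\frac\theta2$.

**Lemma 1.** *For $n\ge2$ and $m\ge1$,*

$$\sigma(\infty,m)-\frac{2}{\pi(n-1)}\le\sigma(n,m)\le\kappa(n,m)\le\sigma(\infty,m)=\frac2\pi\ln m+O(1),$$

*and $\kappa(n,m)-\sigma(n,m)\le\pi/m$.*

**Proof.** By (R3) and (5), $\sigma(n,m)\le\sigma(\infty,m)$. By (R1) and (4), the difference comes only from the terms with $j>J=\lfloor(n-1)m/2\rfloor$. It is therefore at most

$$\frac{4m}\pi\sum_{j>J}\frac1{4j^2-1}=\frac{2m}{\pi(2J+1)}\le\frac2{\pi(n-1)}.$$

The asymptotic formula follows by splitting the series for $\sigma(\infty,m)$ at $2j=m$.

Next let $g(x)=x\cot x$ on $(0,\pi/2]$ and $g(x)=0$ for $x>\pi/2$. On $(0,\pi/2]$ this function is decreasing and concave, with final slope $-\pi/2$. Hence $g$ is nonincreasing and $\frac\pi2$-Lipschitz. Pairing $\ell$ with $nm-\ell$ gives

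$$\sigma(n,m)=\frac4\pi\sum_{\ell\ge1}\frac{\sin^2(\pi\ell/n)}{\ell}\,g\Big(\frac{\pi\ell}{nm}\Big).$$

When $m$ is replaced by $m+1$, fewer than $n(m+1)/2$ terms change. Each increases the right-hand side by at most $2\pi/(nm(m+1))$. Thus $0\le\sigma(n,m+1)-\sigma(n,m)\le\pi/m$, and the remaining claims follow. □

## 3. Theory of the asymmetric WTA-type networks

### 3.1. Feasibility

Convergence rests on the following inequality. For even $m$ it shows that no loop, however long, collects more from an antisymmetric matrix per change of winner than the rotating loop can.

**Lemma 2.** *For every real antisymmetric matrix $K$ of order $nm$ and every loop,*

$$\sum_{t=0}^{L-1}\langle V_{t+1}-V_t,KV_t\rangle\le\kappa(n,m)\,\|K\|\sum_{t=0}^{L-1}d(V_t,V_{t+1}). \tag{6}$$

**Proof.** We first reduce to sequential loops. Consider a step from $V$ to $V+\Delta$, where $\Delta=\Delta_1+\dots+\Delta_q$ and the $\Delta_b$ are changes in distinct columns. Performing them one at a time, in this order, replaces the term $\langle\Delta,KV\rangle$ by

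$$\langle\Delta,KV\rangle+\sum_{b'<b}\langle\Delta_b,K\Delta_{b'}\rangle.$$

Reversing the order changes the sign of the last sum. So one of the two orders does not decrease the left-hand side of (6), and neither alters the right-hand side. Steps with $\Delta=0$ may be deleted, and constant loops are trivial. We may thus assume that the loop is sequential.

Since $\langle V_t,KV_t\rangle=0$ and $z^*Kz$ is purely imaginary for every complex vector $z$,

$$\frac1L\sum_{t=0}^{L-1}\langle V_{t+1}-V_t,KV_t\rangle=\sum_\theta\operatorname{Re}\big(e^{-\mathrm i\theta}z_\theta^*Kz_\theta\big)\le\|K\|\,\mu[|\sin\theta|]. \tag{7}$$

By (5), this proves (6) with the constant $\sigma(\infty,m)$.

Now let $m$ be even. We show that $\mu[|\sin\theta|]\le\mu^*[|\sin\theta|]$. Fix $0<\rho<1$ and define

$$\Pi_\rho(\theta)=\sum_{j\in\mathbb Z}\rho^{2|j|}e^{2\mathrm ij\theta},\qquad 
F(\theta)=\Big|\sum_{s=0}^{n-1}e^{\mathrm ism\theta}\Big|^2=\sum_{|s|<n}(n-|s|)e^{\mathrm ism\theta},$$

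$$F_\rho=\sum_{|s|<n}(n-|s|)\rho^{-sm},\qquad 
Q(\theta)=\Pi_\rho(0)-\Pi_\rho(\theta)\Big(1-\frac{F(\theta)}{F_\rho}\Big).$$

The Poisson kernel $\Pi_\rho$ is positive and $F\ge0$. Therefore

$$Q(\theta)\ge\Pi_\rho(0)-\Pi_\rho(\theta), \tag{8}$$

with equality at the zeros of $F$. By (R2), these zeros include every frequency contributing to $\mu^*$.

Because $m$ is even, the even function $\Pi_\rho(1-F/F_\rho)$ contains only the frequencies $2j$. For $j\ge0$, its coefficient of $e^{2\mathrm ij\theta}$ is

$$b_j=\frac1{F_\rho}\sum_{|s|<n}(n-|s|)\big(\rho^{2j-sm}-\rho^{|2j-sm|}\big).$$

Every summand is nonnegative, and all of them vanish if $2j\ge(n-1)m$. Hence

$$Q(\theta)=Q(0)+2\sum_{0<2j<(n-1)m}b_j(1-\cos2j\theta),\qquad Q(0)\ge0,\quad b_j\ge0.$$

By (3) and (R1) we get $\mu[Q]\le\mu^*[Q]$. Together with (8), this gives

$$\mu[\Pi_\rho(0)-\Pi_\rho]\le\mu[Q]\le\mu^*[Q]=\mu^*[\Pi_\rho(0)-\Pi_\rho]. \tag{9}$$

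Since $\int_0^1(\rho^{-2}-1)\rho^{2j}\,d\rho=2/(4j^2-1)$ for $j\geq1$, Eq. (4) and monotone convergence yield

$$|\sin\theta|=\frac1\pi\int_0^1(\rho^{-2}-1)\big(\Pi_\rho(0)-\Pi_\rho(\theta)\big)\,d\rho.$$

Integrating (9) against this positive weight gives $\mu[|\sin\theta|]\le\mu^*[|\sin\theta|]=\sigma(n,m)$. With (7), this proves (6) for even $m$.

If $m$ is odd, append a column that never changes and extend $K$ by zeros. The even case gives (6) with the constant $\sigma(n,m+1)$, which completes the proof. □

Let $\bar V$ be the vector with all entries $1/n$, and put

$$E(V)=-\tfrac12\langle V,SV\rangle+\langle T-A\bar V,V\rangle.$$

**Theorem 1.** *Let $W$ and $T$ be arbitrary, and write $a=a(W)$ and $\kappa=\kappa(n,m)$. Assume that every admissible pair satisfies*

$$\langle V'-V,\,W(V'-V)\rangle\ge2\kappa a\,d(V,V'). \tag{10}$$

*Then there is a function $\Psi$ on $\Omega$, with $0\le\Psi\le(\kappa+1)am$, such that $E+\Psi$ strictly decreases at every change of state. The network converges to a stable state from every initial state in $\Omega$. In particular:*

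*(i) $\mathcal N_1$ converges if $C^{(k)}_{x,y}\ge2\kappa a$ for all $k$ and all $x\ne y$.*

*(ii) If $P(S-\kappa aI)P$ is nonnegative definite, the network converges in every operation mode, including that of $\mathcal N_3$.*

**Proof.** Let $\Delta=V'-V$. Since $P\Delta=\Delta$ and $V=\bar V+PV$, we have $\langle\Delta,AV\rangle=\langle\Delta,A\bar V\rangle+\langle\Delta,KV\rangle$. Expanding $E$ gives

$$E(V')-E(V)=-\langle\Delta,U(V)\rangle-\tfrac12\langle\Delta,W\Delta\rangle+\langle\Delta,KV\rangle. \tag{11}$$

Put $\psi(V,V')=\langle V'-V,KV\rangle-\kappa a\,d(V,V')$ and define

$$\Psi(V)=\sup\sum_{t=0}^{\tau-1}\psi(V_t,V_{t+1}),$$

where the supremum is over all $\tau\ge0$ and all sequences $V=V_0,V_1,\dots,V_\tau$ in $\Omega$. The empty sum shows that $\Psi\ge0$. If we close a sequence by the step $V_\tau\to V_0$, Lemma 2 bounds its sum by

$$-\psi(V_\tau,V_0)\le|\langle V_0,KV_\tau\rangle|+\kappa am\le(\kappa+1)am.$$

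Prefixing a step to a sequence shows that $\Psi(V)\ge\psi(V,V')+\Psi(V')$. Combining this with (11), we obtain

$$(E+\Psi)(V')-(E+\Psi)(V)\le-\langle\Delta,U(V)\rangle-\Big[\tfrac12\langle\Delta,W\Delta\rangle-\kappa a\,d(V,V')\Big]. \tag{12}$$

By (2) and (10), the right-hand side is negative at every change of state. As $\Omega$ is finite, there are only finitely many changes. Every column is updated again after the last one, so the final state is stable.

For $\mathcal N_1$, condition (10) is the hypothesis of (i). The hypothesis of (ii) gives $\langle\Delta,W\Delta\rangle\ge\kappa a|\Delta|^2=2\kappa a\,d(V,V')$ for all pairs. □

**Remark 1.** If $W$ is symmetric, then $a=0$, $\Psi=0$, and $E$ is the energy function of [14]. Part (i) then becomes [14, Theorem 1], and part (ii) contains the nonnegative definite case of [14, Theorem 2]. Part (i) places no restriction on the thresholds or on the symmetric couplings between different columns.

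When the asymmetry is localized, a column needs to compensate only for the parts that involve it.

**Corollary 1.** *Let $K=\sum_\nu K_\nu$ be a finite sum, where $K_\nu$ is antisymmetric and connects only neurons in a nonempty set of columns $M_\nu$. Put*

$$c_k=\sum_{\nu:\,k\in M_\nu}\kappa(n,|M_\nu|)\,\|K_\nu\|,$$

*and let $c(V,V')$ be the sum of the $c_k$ over the columns in which $V$ and $V'$ differ. If $\langle V'-V,W(V'-V)\rangle\ge2c(V,V')$ for every admissible pair, then the network converges from every initial state in $\Omega$.*

**Proof.** Apply Lemma 2 to $K_\nu$ and the restriction of a loop to $M_\nu$, and sum over $\nu$. The left-hand side of (6) is then at most $\sum_tc(V_t,V_{t+1})$. Now repeat the proof of Theorem 1 with $c(V,V')$ in place of $\kappa a\,d(V,V')$. □

### 3.2. Sharpness

**Theorem 2.** *Let $n,m\ge2$ and $0\le c<\sigma(n,m)$, and take $T=0$.*

*(i) There is a matrix $W$ with $a(W)=1$ and $C^{(k)}_{x,y}=2c$ for all $k$ and $x\ne y$, for which the network has no stable state.*

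*(ii) If $m$ is even, there is a matrix $W$ with $a(W)=1$ and $S=cI$, for which $\mathcal N_3$ does not converge from the initial state $R_0$.*

**Proof.** Use the labelling of Section 2.2, with $L=nm$. Let $H$ be the discrete Hilbert transform

$$H_{pq}=h(p-q),\qquad h(r)=\frac2L\sum_{0<\ell<L/2}\sin\frac{2\pi\ell r}L.$$

It is real and antisymmetric, and it multiplies the vector $(e^{\mathrm i\theta p})_p$ by $-\mathrm i\operatorname{sgn}(\sin\theta)$ for $\theta\in(2\pi/L)\mathbb Z$. For $\theta=2\pi/L$ this vector has zero column sums. Hence $\|PHP\|=\|H\|=1$.

By (R2), the rotating loop has $Hz_\theta=\mathrm i\operatorname{sgn}(\sin\theta)z_\theta$, so (7) is an equality for it. The terms on the left of (7) are all equal, by shift invariance. Thus

$$\langle R_{t+1}-R_t,HR_t\rangle=\sigma(n,m)\quad\text{for all }t. \tag{13}$$

(i) Let $G_{pq}=\cos(2\pi(p-q)/L)$ if $p$ and $q$ lie in different columns, and $G_{pq}=0$ otherwise. Put

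$$W=cI+H+\beta G,$$

where $\beta>0$ will be chosen large. Then $a(W)=1$ and $C^{(k)}_{x,y}=2c$.

We claim that a state $V$ in which every winner maximizes $GV$ within its column is one of the $R_t$. Let $\omega=e^{2\pi\mathrm i/L}$, and let $Z$ be the sum of $\omega^p$ over the winners. If $p$ is a winner and $q\ne p$ is in its column, then

$$\operatorname{Re}(\omega^p\bar Z)-\operatorname{Re}(\omega^q\bar Z)=(GV)_p-(GV)_q+1-\operatorname{Re}\omega^{q-p}>0.$$

So $Z\ne0$, and $\omega^p$ is the unique point of its column closest in angle to $Z$. The points of a column are spaced $2\pi/n$ apart. All $m$ winners therefore lie in one open arc of length $2\pi/n=2\pi m/L$. This arc contains at most $m$ of the $L$th roots of unity, and they are consecutive. The claim follows.

Since $\Omega$ is finite, we can now choose $\beta$ so large that every state other than the $R_t$ is unstable. In the state $R_t$, compare the winner $p=t+1$ with the neuron $q=t+m+1$ of the same column. We have

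$$(GR_t)_p=\sum_{s=1}^{m-1}\cos\frac{2\pi s}L=(GR_t)_q.$$

By (13), $u_q-u_p=\sigma(n,m)-c>0$. So $R_t$ is unstable as well.

(ii) Put $W=cI+H$. As $L$ is even, summing the geometric series gives $h(r)=\frac2L\cot(\pi r/L)$ for odd $r$ and $h(r)=0$ for even $r$. The vector $\eta=HR_0$ satisfies

$$\eta_{p+1}-\eta_p=h(p)-h(p-m).$$

For $1\le p<m$ this equals $h(p)+h(m-p)\ge0$. For $m<p<L$ it is zero if $p$ is even and negative if $p$ is odd, because $m$ is even.

It follows that the unique strongest rival of the winner $p\in\{1,\dots,m\}$ is $p+m$. The rival takes over exactly when $\eta_{p+m}-\eta_p>c$. The left-hand side is nonincreasing in $p$, and by (13) it equals $\sigma(n,m)$ at $p=1$. The replaced winners are therefore $1,\dots,s$ for some $1\le s\le m$, and the next state is $R_s$. By shift invariance the trajectory is $R_0,R_s,R_{2s},\dots$, which never becomes constant. □

**Remark 2.** For even $m$, the value $\kappa(n,m)$ is thus the least constant valid in Theorem 1(i), the least valid in Theorem 1(ii), and the least for which the hypothesis of (i) guarantees that a stable state exists. For odd $m\ge3$, the least constant in Theorem 1(i) lies in $[\sigma(n,m),\kappa(n,m)]$, an interval of length at most $\pi/m$. Letting $n\to\infty$ in Lemma 1 shows that, for every $m\ge2$, the least constant valid in Theorem 1(i) for all $n$ at once is exactly $\sigma(\infty,m)$.

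### 3.3. Iteration bounds

Let $t_M$ be the largest absolute value of an entry of $T$. Let $e$ be the least positive value of $u_{xk}(V)-u_{yk}(V)$ over all $V\in\Omega$ and all $x,y,k$. (If there is none, the network never moves.) Let $f$ be the minimum of

$$\frac{\langle V'-V,W(V'-V)\rangle}{2d(V,V')}-\kappa a$$

over the admissible pairs with $V\ne V'$. Condition (10) says that $f\ge0$.

**Theorem 3.** *Under (10), the total number of changes of winner along any trajectory is at most*

$$\frac{m\big(\|S\|+(\kappa+2)\|A\|+2t_M\big)}{e+f}.$$

**Proof.** By (12), a step $V\to V'$ lowers $E+\Psi$ by at least $(e+f)\,d(V,V')$. On $\Omega$, the term $\frac12\langle V,SV\rangle$ varies by at most $m\|S\|$, and $\langle T,V\rangle$ by at most $2mt_M$. The term $\langle A\bar V,V\rangle$ varies by at most $\|A\|\sqrt{m/n}\sqrt{2m}\le m\|A\|$, and $\Psi$ by at most $(\kappa+1)m\|A\|$. Adding these four bounds proves the theorem. □

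This extends the bound of [14, Theorem 4] to asymmetric weights and to every operation mode for which (10) holds.

### 3.4. Nonlinear activation potentials

Networks with higher-order connections have potentials that are not affine. The logarithmic bound survives for them, with an additive loss in the constant.

Let $X=X_1\times\dots\times X_m$ be a product of compact convex subsets of Euclidean spaces, each of diameter at most $\delta$. Let $U$ be a $C^1$ vector field on a neighborhood of $X$, with Jacobian $J$. Let $P$ be the orthogonal projection onto the span of $X-X$, and put $K(V)=\frac12P(J(V)-J(V)^T)P$. For positive weights $\lambda_i$, write $|\xi|_\lambda^2=\sum_i\lambda_i|\xi_i|^2$, where $\xi_i$ is the $i$th block of $\xi$. We assume that

$$|\langle\xi,K(V)\zeta\rangle|\le|\xi|_\lambda|\zeta|_\lambda\quad\text{for all }V\in X\text{ and all }\xi,\zeta. \tag{14}$$

For example, (14) holds if every $\lambda_i$ is at least $\max_X\|K(V)\|$.

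**Lemma 3.** *Assume (14). Consider a closed polygon in $X$ each of whose sides changes a single factor, and let $N_i$ sides change the $i$th factor. Then*

$$\Big|\oint\langle U,dV\rangle\Big|\le\frac{\delta^2}\pi(2+\ln m)\sum_iN_i\lambda_i.$$

**Proof.** Put $\Lambda_i=N_i\lambda_i$ and $\Lambda=\sum_i\Lambda_i$. Traverse each side in the $i$th factor at constant speed in time $\lambda_i$. This gives a Lipschitz curve $\gamma(s)=\sum_\nu\hat\gamma_\nu e^{\mathrm i\nu s}$ of period $\Lambda$, where $\nu\in(2\pi/\Lambda)\mathbb Z$. Its Poisson extension

$$\Gamma(s,y)=\sum_\nu\hat\gamma_\nu e^{\mathrm i\nu s-|\nu|y},\qquad y>0,$$

takes values in $X$, by convexity. Its derivatives lie in the range of $P$.

Let $\mathcal I(y)=\int_0^\Lambda\langle U(\Gamma),\Gamma_s\rangle\,ds$. Then $\mathcal I(y)\to0$ as $y\to\infty$. As $y\to0$, we have $\Gamma\to\gamma$ uniformly and $\Gamma_s\to\gamma'$ in $L^2$, so $\mathcal I(y)\to\oint\langle U,dV\rangle$. Integration by parts in $s$ gives

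$$\mathcal I'(y)=\int_0^\Lambda\big(\langle J\Gamma_y,\Gamma_s\rangle-\langle J\Gamma_s,\Gamma_y\rangle\big)\,ds=2\int_0^\Lambda\langle K(\Gamma)\Gamma_y,\Gamma_s\rangle\,ds.$$

By (14), Parseval's identity and $\int_0^\infty|e^{\mathrm i\nu r}-1|^2r^{-2}dr=\pi|\nu|$,

$$\begin{aligned}\Big|\oint\langle U,dV\rangle\Big|&\le\int_0^\infty\!\!\int_0^\Lambda\big(|\Gamma_s|_\lambda^2+|\Gamma_y|_\lambda^2\big)\,ds\,dy=\Lambda\sum_\nu|\nu|\,|\hat\gamma_\nu|_\lambda^2\\&=\frac1\pi\int_0^\infty\frac{1}{r^2}\int_0^\Lambda|\gamma(s+r)-\gamma(s)|_\lambda^2\,ds\,dr.\end{aligned} \tag{15}$$

Fix $r>0$ and $i$ with $N_i>0$. Let $\tau(s)\le r$ be the time in $[s,s+r]$ during which the $i$th factor moves. Then $\int_0^\Lambda\tau(s)\,ds=r\Lambda_i$, and

$$\lambda_i|\gamma_i(s+r)-\gamma_i(s)|^2\le\delta^2\lambda_i\min(1,\tau/\lambda_i)^2\le\delta^2\min(r\tau/\lambda_i,\ \tau,\ \lambda_i).$$

The integral over $s$ is at most $\delta^2\min(r^2\Lambda_i/\lambda_i,\ r\Lambda_i,\ \lambda_i\Lambda)$. Use these three bounds in turn on the ranges of $r$ separated by $\lambda_i$ and $\lambda_i\Lambda/\Lambda_i$. The $i$th factor then contributes at most

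$$\frac{\delta^2}\pi\Lambda_i\Big(1+\ln\frac\Lambda{\Lambda_i}+1\Big)$$

to (15). Finally, $\sum_i\Lambda_i\ln(\Lambda/\Lambda_i)\le\Lambda\ln m$ by concavity of the logarithm. □

**Theorem 4.** *Let the activation potentials be a $C^1$ map $U$ on a neighborhood of $X=\operatorname{conv}\Omega$, satisfying (14). Assume that*

$$\int_0^1\langle\Delta,\,U(V+s\Delta)-U(V)\rangle\,ds\ge\frac2\pi(2+\ln m)\,\lambda_k \tag{16}$$

*whenever $V,V+\Delta\in\Omega$ differ exactly in column $k$. Then the sequential network converges to a stable state from every initial state in $\Omega$.*

**Proof.** Here $\delta=\sqrt2$. By (2) and (16), the integral of $\langle U,dV\rangle$ along a change in column $k$ strictly exceeds $\frac2\pi(2+\ln m)\lambda_k$. A trajectory that left a state and later returned to it would contradict Lemma 3. So there are finitely many changes, and the final state is stable. □

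**Remark 3.** For affine $U$, the left-hand side of (16) is $\frac12C^{(k)}_{x,y}$. By Theorem 2 and Lemma 1, the constant $\frac2\pi(2+\ln m)$ exceeds the optimal one by at most an absolute constant.

## 4. Application to Hopfield networks and games

### 4.1. Comparison with the row-sum condition

Let $n=2$ and $s_i=v_{1i}-v_{2i}\in\{\pm1\}$. The $(i,j)$ block of $PWP$ has the form $w_{ij}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, and $\frac12(u_{1i}-u_{2i})=\sum_jw_{ij}s_j-\vartheta_i$ for constants $\vartheta_i$. The WTA-type network is therefore the Hopfield network $(w,\vartheta)$, in which a neuron with zero input keeps its state. Every $(w,\vartheta)$ arises in this way.

Here $C^{(i)}_{1,2}=4w_{ii}$ and $a(W)=\|w-w^T\|$. Theorem 1 gives sequential convergence whenever

$$w_{ii}\ge\tfrac12\,\kappa(2,m)\,\|w-w^T\|\quad\text{for all }i, \tag{17}$$

and by Theorem 2 the factor cannot be lowered for even $m$.

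Condition (1) is the case of Corollary 1 in which $K$ is split into pairs of columns. Indeed, $\kappa(2,2)=1$, so that splitting gives $c_i=\sum_j|w_{ij}-w_{ji}|$. It suits sparse asymmetries, but it can be very wasteful for dense ones.

For example, let $m\equiv3\pmod4$ be prime, let $\chi$ be the quadratic character modulo $m$, and let $w_{ij}-w_{ji}=2\varepsilon\chi(i-j)$ with $\varepsilon>0$. The matrix $(\chi(i-j))$ has norm $\sqrt m$. Condition (1) requires $w_{ii}\ge\varepsilon(m-1)$, whereas (17) requires only $w_{ii}\ge\varepsilon\sqrt m\,(\frac2\pi\ln m+O(1))$.

### 4.2. Approximate potentials of games

Consider a game of $m$ players with action sets $X_i$ as in Section 3.4 and payoffs $g_i$ that are $C^2$ on a neighborhood of $X$. A function $\Phi$ is an *$\alpha$-potential* [4,11] if

$$\big|\,[g_i(V')-g_i(V)]-[\Phi(V')-\Phi(V)]\,\big|\le\alpha$$

whenever $V$ and $V'$ differ only in the action of player $i$. Let the $i$th block of $U$ be the gradient of $g_i$ in that player's own action, and put $a=\max_X\|K(V)\|$. A finite game is included through its mixed extension, with $\delta=\sqrt2$.

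**Theorem 5.** *(i) The game has an $\alpha$-potential with $\alpha=\frac{\delta^2}\pi(2+\ln m)\,a$.*

*(ii) In a finite game, every sequence of unilateral pure deviations that each gain more than $\alpha$ is finite. In particular, a pure $\alpha$-equilibrium exists.*

*(iii) For $m\ge2$ and $0\le\varepsilon<\sigma(2,m)$, there is a game with two pure strategies per player and $a=1$ that has no pure $\varepsilon$-equilibrium.*

**Proof.** (i) The gain of a unilateral deviation is the integral of $\langle U,dV\rangle$ along it. By Lemma 3 with all $\lambda_i\downarrow a$, the sum of the quantities $\text{gain}-\alpha$ around a closed sequence of deviations is nonpositive. Let $\Phi(V)$ be the supremum of this sum over all finite sequences ending at $V$. It is finite, because the payoffs are bounded and any sequence can be closed by at most $m$ deviations. Appending a deviation of player $i$ gives

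$$\Phi(V')\ge\Phi(V)+g_i(V')-g_i(V)-\alpha.$$

Exchanging $V$ and $V'$ gives the opposite bound.

(ii) Each such deviation strictly increases $\Phi$, and there are finitely many pure profiles.

(iii) Take the matrix $\varepsilon I+H+\beta G$ of Theorem 2(i), with $n=2$ and $c=\varepsilon$. Since $h(0)=h(m)=0$, the matrix $W_0=H+\beta G$ has no connections within a column. Let player $i$ choose the winner $p$ of column $i$ and receive $(W_0V)_p$. Then $U(V)=W_0V$ and $a=1$. A pure $\varepsilon$-equilibrium is exactly a stable state of $\varepsilon I+W_0$, and there is none. □

**Remark 4.** For interval action sets, Rokade et al. [11, Corollary 1] obtain $\alpha=\delta^2\max_X\|K(V)\|_\infty$, where $\|\cdot\|_\infty$ is the largest absolute row sum. Antisymmetry gives $\|K\|\le\|K\|_\infty$. So our value is never larger than theirs by more than the factor $(2+\ln m)/\pi$, and for the asymmetry of Section 4.1 it is smaller by a factor of order $\sqrt m/\ln m$. Their potential is given by an explicit integral, while ours is defined by a supremum. By (iii), the coefficient of $\ln m$ in (i) is optimal.

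## 5. Conclusion

We have extended the convergence theorem for WTA-type networks to arbitrary weight matrices. In the sequential mode, self-feedback $2\kappa(n,m)\,a(W)$ suffices, whatever the thresholds and the symmetric couplings between columns. Under a corresponding definiteness condition, the same constant serves for every operation mode. For an even number of columns it is exactly optimal.

Three matters remain open. For odd $m$ and fixed $n$, the optimal constant has been located only within $\pi/m$. For nonlinear potentials it is known up to an additive constant. The alternating network $\mathcal N_5$ of [14] is not covered, since its states need not remain in $\Omega$.
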